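# Minimax rates for ultra-high dimensional partially linear varying coefficient models: the price of each varying coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the number $d$ of varying coefficients, although fixed, affects the rate at which the linear part of a partially linear varying coefficient model can be estimated. Let the coefficient functions be Hölder continuous of order $r\le1$ in a $k$-dimensional index, put $s=r/k$, and impose no smoothness on the design. For $s<1/2$ and a linear part of fixed dimension, we show that the minimax exponent under the usual identifiability condition is
$$s+\frac{1-2s}{1+\min_{2\le j\le d}\,(j/s+d/j)}.$$
It is attained by matching an observation to convex combinations of $j\approx\sqrt{sd}$ neighbours. We prove the corresponding upper and lower bounds when the linear part is sparse and ultra-high dimensional, and deduce the signal strength needed for variable selection. The lower bound holds with independent standard normal errors.

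**Keywords** High dimensionality · Partially linear varying coefficient model · Minimax rate · Matching · Rough design

## 1 Introduction

Regression effects often change over time or space, and the change need not be smooth. In spatial statistics, for example, coefficients are commonly modelled by Gaussian fields with rough paths (Gelfand et al. 2003). When other effects are constant, one arrives at the partially linear varying coefficient model
$$Y_i=x_i^\top\beta+z_i^\top\alpha(u_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The observations are independent and identically distributed, and $\beta\in\mathbb R^p$ has at most $q\le p$ nonzero entries. The index $u_i$ lies in $U=[0,1]^k$, and $z_i=(1,t_i^\top)^\top$ with $t_i\in T=[0,1]^{d-1}$. The integers $k\ge1$ and $d\ge2$ are fixed, while $p$ and $q$ may grow with $n$.

For fixed $p$ and smooth $\alpha$, Ahmad et al. (2005) and Fan and Huang (2005) constructed root-$n$ estimators of $\beta$. Wang et al. (2019) treated $p\gg n$ with splines and the SCAD penalty, for $k=1$ and smoothness $r>1.5$. Their selection result requires signals larger than $n^{-r/(2r+1)}$. Yu et al. (2019) obtained minimax rates for the related partially linear additive model. Rough nuisance functions have been studied mainly for $d=1$, the partially linear model. There, differencing close pairs as in Robins et al. (2008) gives the rate $n^{-2s/(2s+1)}$ for $r\le 1$ and $s=r/k<1/2$, and Han et al. (2017) derived upper bounds for $p\gg n$.

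In the literature on model (1), a fixed $d$ affects only constants. However, two observations with the same index no longer cancel the nuisance term when $d\ge2$, because their vectors $z_i$ differ. Exact cancellation needs $d+1$ observations, and such clusters are rare. This raises two questions. Does $d$ enter the minimax exponent? How many observations should be compared at a time?

We answer both for $r\le1$. The exponent decreases strictly with $d$ whenever $s<1/2$. It is attained by clusters of about $\sqrt{sd}+1$ observations whose vectors $t_i$ are nearly affinely dependent. The reason is a smoothing effect: a random convex combination of $j$ independent vectors gains $j-1$ derivatives, however rough their densities are. A higher order kernel therefore reduces bias although nothing in the design is assumed smooth.

The closest work in method concerns other targets under rough design. Aronow and Lopatto (2026) and Dobriban et al. (2026) estimate a constant variance, and Hou and Li (2026) a conditional treatment effect. All three correct a close pair by more distant observations, and we borrow this two-scale layout. Our lower bound follows the scheme of Aronow and Lopatto (2026): moment matching through a random design density, a representation cost for interpolants, and reweighting after Poissonization. In those problems the rate is governed by pairs. What is new here is the matching on convex combinations with its bias bound (Lemma 1), and an interpolation estimate showing that no other configuration does better (Lemmas 3 and 4).

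Section 2 presents the estimator and the two bounds. Section 3 evaluates the exponent in examples, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Methodology and asymptotic properties

Write $\|\cdot\|$ for the Euclidean norm and let $\mathcal V=\{v\in\mathbb R^p:\|v\|_1\le3\sqrt q\,\|v\|\}$. Let $\Gamma(z,u)$ be the componentwise $L^2$ projection of $x$ on the functions of the form $z^\top h(u)$, and put
$$\Xi_1=\mathrm E\,\mathrm{Cov}(x\mid z,u),\qquad \Xi_2=\mathrm E[\{x-\Gamma(z,u)\}\{x-\Gamma(z,u)\}^\top].$$
Fix $r\in(0,1]$, $\iota\in\{1,2\}$ and a constant $C_0$. We use the following conditions.

(C1) The density of $(t,u)$ on $T\times U$ lies between $1/C_0$ and $C_0$. Moreover, $\|x\|_\infty\le C_0$, and $\mathrm E(v^\top x)^4\le C_0\|v\|^4$ for $v\in\mathcal V$.

(C2) The error is independent of $(x,z,u)$, with mean zero and variance at most one.

(C3) $\|\alpha(u)-\alpha(u')\|\le\|u-u'\|^r$ for all $u,u'\in U$.

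(C4) $v^\top\Xi_\iota v\ge\|v\|^2/C_0$ for $v\in\mathcal V$.

Let $\mathcal P_\iota$ be the class of laws satisfying (1) and (C1)–(C4). The case $\iota=2$ is the usual identifiability condition, a restricted eigenvalue version of Condition (C7) of Wang et al. (2019). The case $\iota=1$ asks in addition that $x$ remain random given $(z,u)$. Since $\Xi_2-\Xi_1$ is positive semidefinite, $\mathcal P_1\subset\mathcal P_2$.

With $s=r/k$ and $\nu_n=q\log(2p)/n$, define
$$D=\min_{\iota\le j\le d}\Big(\frac js+\frac dj\Big)-1,\qquad \zeta_n=\max\Big\{\nu_n^{1/2},\ n^{-s}(\nu_nn^{2s})^{1/(2+D)}\Big\}, \tag{2}$$
where $j$ ranges over integers. Put $\Lambda=\max(1,n^{-s}/\zeta_n)$. Whichever term attains the maximum in (2),
$$\zeta_n^2=\nu_n\Lambda^D,\qquad n^{-s}/\Lambda\le\zeta_n. \tag{3}$$
The last condition restricts the growth of $p$ and $q$. For bounded $q$ it allows any $\log p=o(n)$.

(C5) $q\zeta_n^2\to0$ as $n\to\infty$.

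### 2.1 Convex matching estimator

Let $j$ be the smallest minimizer in (2), that is, the smallest $j\ge\iota$ with $j(j+1)\ge sd$. Then $j<d$ unless $j=d=2$.

To make the cells below independent, draw a Poisson variable $\tilde n$ with mean $n/2$ and keep the first $\min(\tilde n,n)$ observations. Divide $U$ into cubic cells of side $H=1/\lceil n^{1/k}\rceil$, and each cell into subcells of side $h=H/\lceil\Lambda^{1/r}\rceil$. Call a cell *usable* if:

- it contains exactly $j+1+d$ observations;
- the first $j+1$ of them, relabelled $0,\dots,j$, lie in one subcell;
- the last $d$, the *pilot* observations, have vectors $z_i^\top$ forming a matrix $Z$ with $|\det Z|\ge1/2$.

For a scalar variable $X$ observed in a usable cell and convex weights $\lambda=(\lambda_1,\dots,\lambda_j)$, let
$$\Delta X=X_0-\sum_{i=1}^j\lambda_iX_i,\qquad \tilde\Delta X=\Delta X-(\Delta z)^\top Z^{-1}X^{\rm pilot}.$$
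Vectors are treated componentwise. Note that $\tilde\Delta z=0$. The first contrast compares an observation with a synthetic control (Abadie et al. 2010), and the second adds a regression adjustment (Abadie and Imbens 2011).

Let $\phi$ be a smooth probability density with compact support in the open simplex of weights. For $j=1$ it is the point mass at $\lambda_1=1$. Let $K$ be a continuous kernel supported in the unit ball of $\mathbb R^{d-1}$, with integral one and vanishing moments of orders $1,\dots,j-1$. For $j=1$ we require $K\ge0$ and $K(0)>0$. Put
$$\delta=\delta_0\Lambda^{-1/j},\qquad K_\delta(y)=\delta^{1-d}K(y/\delta),\qquad W(\lambda)=\varpi\,\phi(\lambda)K_\delta(\Delta t),$$
where $\varpi=(t_1-t_2)^2$ if $j=d=2$ and $\varpi=1$ otherwise. With $n_*=n(h/H)^{kj}$ and sums over the usable cells, set
$$\hat\Sigma=\frac1{n_*}\sum\int W\,\Delta x\,(\tilde\Delta x)^\top d\lambda,\qquad \hat y=\frac1{n_*}\sum\int W\,\Delta x\,\tilde\Delta Y\,d\lambda .$$

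Finally, let $\|y\|_\circ=\max\{v^\top y:v\in\mathcal V,\ \|v\|=1\}$. Our estimator solves a convex problem in the spirit of the Dantzig selector (Candès and Tao 2007):
$$\hat\beta\in\operatorname*{argmin}_b\ \big\{\|\hat y-\hat\Sigma b\|_\circ+c_*q^{-1/2}\|b\|_1\big\}. \tag{4}$$

**Theorem 1** *Assume (C5). There are constants $\delta_0,c_*\in(0,1]$, not depending on $n,p,q$, such that $\|\hat\beta-\beta\|=O_P(\zeta_n)$ uniformly over $\mathcal P_\iota$.*

The formula for $D$ can be read from the proof. The bias is of order $h^r+H^r\delta^j$, and the effective sample size is $n(h/H)^{kj}\delta^{d-j}$. Dividing the bias by $\Lambda$ therefore divides the sample size by $\Lambda^{j/s+(d-j)/j}$.

### 2.2 Lower bound and variable selection

The next theorem shows that $\zeta_n$ cannot be improved by any power of $n$.

**Theorem 2** *Assume (C5), and let $C_0$ exceed a constant depending only on $d$ and $k$. For every $\epsilon>0$ and all large $n$, every estimator $\tilde\beta$, randomized or not, satisfies*
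$$\sup_{\mathcal P_\iota}\Pr\big(\|\tilde\beta-\beta\|\ge n^{-\epsilon}\zeta_n\big)\ge\tfrac14 .$$
*Also, $\Pr(\operatorname{sign}\tilde\beta\ne\operatorname{sign}\beta)\ge1/4$ for some law in $\mathcal P_\iota$ whose nonzero coefficients are all at least $n^{-\epsilon}\zeta_n/\sqrt q$ in absolute value. Both claims remain true if the errors are known to be $N(0,1)$.*

If the smallest nonzero $|\beta_l|$ is at least $b_n\gg\zeta_n$, Theorem 1 shows that thresholding $\hat\beta$ at $b_n/2$ recovers the signs. The two theorems thus give the following.

**Corollary 1** *Let $C_0$ be as in Theorem 2, let $q$ be bounded, and let $\log(2p)=n^{\omega+o(1)}$ with $0\le\omega<1$. Over $\mathcal P_\iota$, both the minimax estimation rate and the critical signal strength for sign recovery equal $n^{-\vartheta+o(1)}$, where*
$$\vartheta=\begin{cases}(1-\omega)/2,&\omega\ge1-2s,\\[2pt] s+\dfrac{1-2s-\omega}{2+D},&\omega<1-2s.\end{cases}$$

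In the first case the rate is that of the sparse linear model. In the second it depends on $d$, and it is always faster than the worst-case approximation error $n^{-s}$ of a spline space of dimension $n$.

## 3 Numerical illustration

We evaluate Corollary 1 for $\omega=0$ and $s<1/2$. For $d=2$, the value used in the examples of Wang et al. (2019), the exponent over $\mathcal P_2$ is $3s/(2+2s)$. Over $\mathcal P_1$, pairs are optimal as long as $sd\le2$, and then
$$\vartheta=\frac{s\{2+(d-1)s\}}{1+(d+1)s}.$$
Setting $d=1$ formally returns the close-pair exponent $2s/(2s+1)$. The two classes have the same exponent exactly when $sd\ge2$.

Beyond that point, the optimal number of neighbours increases by one each time $sd$ passes a value $j(j+1)$. As $d\to\infty$, we have $\vartheta-s\sim(1/2-s)\sqrt{s/d}$. Table 1 gives exact values for $s=1/4$, which corresponds to $r=1/2$ on a planar index.

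**Table 1** Optimal number of neighbours and minimax exponent for $s=1/4$

| $d$ | 2 | 4 | 8 | 16 | 36 | 64 |
|---|---|---|---|---|---|---|
| $j$ over $\mathcal P_1$ | 1 | 1 | 1 | 2 | 3 | 4 |
| $\vartheta$ over $\mathcal P_1$ | 9/28 | 11/36 | 15/52 | 19/68 | 27/100 | 35/132 |
| $j$ over $\mathcal P_2$ | 2 | 2 | 2 | 2 | 3 | 4 |
| $\vartheta$ over $\mathcal P_2$ | 3/10 | 13/44 | 15/52 | 19/68 | 27/100 | 35/132 |

## 4 Conclusion

We have determined the minimax exponent for the linear part of model (1), for all $d\ge2$, $k\ge1$ and $r\le1$. For an index of dimension one or two, this covers the whole range $s<1/2$. In that range each additional varying coefficient costs a power of $n$, unless the cost of searching among the $p$ covariates is already larger.

Several questions remain. The bounds differ by a factor $n^{o(1)}$. The tuning uses $r$, $q$ and $C_0$, and the estimator discards many observations to keep the analysis short; we have not studied its finite sample behaviour. The rates rely on $t$ having a bounded density, and may differ for discrete or singular designs. Finally, the range $1<r<k/2$ is open, because contrasts must then cancel polynomials in $u$ as well.

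## Appendix: Some lemmas and proofs of main results

Constants $c,C>0$ may change from line to line and never depend on $n,p,q$ or $\Lambda$. A hat on a function denotes its Fourier transform. Lemmas 1 and 2 serve Theorem 1, and Lemmas 3–5 serve Theorem 2. The first lemma is a gain of regularity by averaging, of the kind known for the Boltzmann collision operator (Lions 1994).

**Lemma 1** *Let $f_0,\dots,f_j$ be bounded functions vanishing outside $T$, and let $\phi$ be any smooth function with compact support in the open simplex. Define*
$$\Psi(y)=\int\phi(\lambda)\int f_0\Big(y+\sum_{i=1}^j\lambda_it_i\Big)\prod_{i=1}^jf_i(t_i)\,dt\,d\lambda .$$
*Then, for any distinct $a,b\in\{0,\dots,j\}$,*
$$\|\Psi\|_{C^{j-1}}\le C\|f_a\|_2\|f_b\|_2\prod_{i\ne a,b}\|f_i\|_\infty .$$

*Proof* The function $\Psi$ is continuous because translation is continuous in $L^2$. For $j=1$ the bound is the Cauchy–Schwarz inequality, so let $j\ge2$. We have
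$$\hat\Psi(\omega)=\hat f_0(\omega)\int\phi(\lambda)\prod_{i\ge1}\hat f_i(-\lambda_i\omega)\,d\lambda .$$
Choose $\chi\in C_c^\infty(0,\infty)$ with $\sum_R\chi(\tau/R)=1$ for $\tau\ge1$, where $R=1,2,4,\dots$. Let $\Psi_R$ have transform $\chi(\|\omega\|/R)\hat\Psi(\omega)$. The remaining low frequency part obeys the required bound, since $|\hat\Psi|\le C\prod_i\|f_i\|_1$.

Write $\omega=\tau\theta$ with $\|\theta\|=1$, and substitute $\tau_i=\lambda_i\tau$, so that $\tau=\sum_i\tau_i$. Then
$$\Psi_R(y)=cR^{d-1-j}\int\!\!\int\sigma\Big(\frac{\tau_1}R,\dots,\frac{\tau_j}R\Big)e^{\mathrm i\tau\theta^\top y}\hat f_0(\tau\theta)\prod_{i\ge1}\hat f_i(-\tau_i\theta)\,d\tau_1\cdots d\tau_j\,d\theta .$$
Here $\sigma=\chi(\tau)\tau^{d-1-j}\phi(\tau_1/\tau,\dots,\tau_j/\tau)$ is smooth with compact support in $(0,\infty)^j$. All frequencies in the integral are thus of order $R$. We may therefore replace $f_a,f_b$ by smooth frequency projections $f_{a,R},f_{b,R}$ onto an annulus $\|\omega\|\asymp R$. These satisfy $\sum_R\|f_{a,R}\|_2^2\le C\|f_a\|_2^2$, and likewise for $b$.

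After this replacement, let $F_i$ be the one-dimensional marginal of the $i$th function in the direction $\theta$. By Fubini's theorem the inner integral equals
$$\int_{\mathbb R^j}\hat\sigma(\eta)\int_{\mathbb R}F_0(x+\theta^\top y)\prod_{i\ge1}F_i(x-\eta_i/R)\,dx\,d\eta .$$
Its modulus is at most $C\|F_a\|_2\|F_b\|_2\prod_{i\ne a,b}\|f_i\|_\infty$. Plancherel's identity in polar coordinates gives $\int\|F_a\|_2^2\,d\theta\le CR^{2-d}\|f_{a,R}\|_2^2$. Hence
$$\|\Psi_R\|_\infty\le CR^{1-j}\|f_{a,R}\|_2\|f_{b,R}\|_2\prod_{i\ne a,b}\|f_i\|_\infty .$$
By Bernstein's inequality for band-limited functions, each derivative costs a factor $CR$. Summing over $R$ with the Cauchy–Schwarz inequality completes the proof. □

**Lemma 2** *Let $j\ge2$, and let $\phi,\varpi$ be as in Sect. 2.1. For all $f\in L^2(T)$,*
$$Q(f):=\int\phi(\lambda)\int_{T^j}\varpi\Big\{f\Big(\sum\lambda_it_i\Big)-\sum\lambda_if(t_i)\Big\}^2dt\,d\lambda\ \ge\ c\min_{\gamma\in\mathbb R^d}\int_T\{f(t)-z^\top\gamma\}^2dt .$$

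*Proof* Apply the Cauchy–Schwarz inequality in all variables except $t_1$. This gives $Q(f)\ge\|af-\mathcal Sf\|_2^2$, where $a(t_1)=\int\phi\lambda_1\varpi\,dt_2\cdots dt_j\,d\lambda\ge c$. The integral operator $\mathcal S$ has a bounded kernel, because $\lambda_2$ is bounded below on the support of $\phi$. So $\mathcal S$ is compact.

If the claim fails, there are unit vectors $f_l$, orthogonal to the affine functions, with $Q(f_l)\to0$. Along a subsequence $\mathcal Sf_l$ converges, and hence $f_l$ converges to some $f$. Since $Q$ is continuous, $Q(f)=0$. Thus $f(\sum\lambda_it_i)=\sum\lambda_if(t_i)$ almost everywhere, for some $\lambda$ with positive entries. Differentiating in $t_1$ and $t_2$ in the sense of distributions shows that the Hessian of $f$ vanishes. Then $f$ is affine, a contradiction. □

We need some notation for the lower bound. From here to the end of Lemma 5, $j$ is a running index. Let $\mathcal W=\{-1,1\}\times T\times U$, with points $w=(\xi,t,u)$ and uniform probability measure $dw$. Let $\mathcal H$ be the Banach space of $r$-Hölder maps $U\to\mathbb R^d$, normed by the supremum plus the Hölder constant.

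For a function $F$ on $\mathcal W^m$ with values in $\mathbb R$, $\mathbb R^d$ or $\mathcal H$, let $\|F\|_*$ be the infimum of $\sum_l\|A_l\|$ over all countable representations
$$F(w_1,\dots,w_m)=\sum_lA_l\prod_{i=1}^mf_{li}(w_i),\qquad f_{li}\text{ continuous},\ |f_{li}|\le1 .$$
This is the projective tensor norm. It is complete and submultiplicative. Since the exponential of a linear form factorizes over the points, Fourier inversion yields two facts, with constants depending on $m$.

(F1) If $F$ is $F_0$ composed with any linear map of the coordinates $(t_i,u_i)_i$, then $\|F\|_*\le C\|\hat F_0\|_1$.

(F2) For fixed $F_0\in C_c^\infty$ and $h\le1$, the map $u\mapsto F_0((u-u_{i_1})/h,\dots,(u-u_{i_l})/h)$, times a unit vector, has norm at most $Ch^{-r}$ as an $\mathcal H$-valued function.

For points $t_0,\dots,t_j\in T$, let $\rho_i$ be the distance from $t_i$ to the affine hull of $t_0,\dots,t_{i-1}$. Put $V=(t_1-t_0,\dots,t_j-t_0)$. When all $\rho_i>0$, define $\gamma_j\in\mathbb R^d$ by
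$$z^\top\gamma_j=1-(t-t_0)^\top V(V^\top V)^{-1}\mathbf 1 .$$
This affine function equals one at $t_0$ and zero at $t_1,\dots,t_j$.

**Lemma 3** *Let $1\le j\le d-1$, $\chi\in C_c^\infty(0,\infty)$ and $a\in\{0,2\}$. For all $\delta_1,\dots,\delta_j\in(0,1]$,*
$$\Big\|\rho_1^a\,\gamma_j\prod_{i=1}^j\chi(\rho_i/\delta_i)\Big\|_*\le C\delta_1^a\prod_{i=1}^j\delta_i^{-i}.$$

*Proof* Since $t_0$ has bounded norm, it suffices to treat
$$F(V)=\rho_1^a\,\big(1,\ V(V^\top V)^{-1}\mathbf 1\big)\prod_i\chi(\rho_i/\delta_i).$$
Consider the group of upper triangular $j\times j$ matrices $S$ with positive diagonal. Its right Haar measure is $d\mathfrak m(S)=\prod_iS_{ii}^{-i}\,dS$. Let $R(V)$ be the triangular factor in the QR decomposition of $V$. Its diagonal entries are the $\rho_i$, and $R(VS^{-1})=R(V)S^{-1}$.

Choose a smooth, compactly supported $\Omega_0$ on the group with $\int\Omega_0(S^{-1})\,d\mathfrak m(S)=1$. Then $\Omega=\Omega_0\circ R$ is smooth, with compact support among the matrices of full rank. By right invariance,
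$$F(V)=\int F_S(VS^{-1})\,d\mathfrak m(S),\qquad F_S(V')=\Omega(V')F(V'S).$$
For points in $T$, the integrand vanishes unless $S$ has bounded entries and $S_{ii}\asymp\delta_i$. The set of such $S$ has measure at most $C\prod_i\delta_i^{1-i}$.

On this set $\|S^{-1}\|\le C/\det S\le C\prod_i\delta_i^{-1}$. For $V=V'S$ we have $\rho_i(V)=\rho_i(V')S_{ii}$ and $V(V^\top V)^{-1}=V'(V'^\top V')^{-1}S^{-\top}$. Hence $F_S$ has fixed compact support, and its derivatives of any fixed order are bounded by $C\delta_1^a\prod_i\delta_i^{-1}$. The same bound follows for $\|\hat F_S\|_1$. Now apply (F1) and integrate over $S$. □

Let $g(w)=\xi$ if $\iota=1$, and $g(w)=\|t\|^2$ if $\iota=2$. The next lemma interpolates $g$ by a varying coefficient function at most configurations of $m$ points.

**Lemma 4** *For every $m\ge1$ there is $C=C(m,d,k,r)$ with the following property. For every $\Lambda\ge1$ there is a symmetric $G_m:\mathcal W^m\to\mathcal H$ such that, with $e_i=g(w_i)-z_i^\top G_m(u_i)$ and $\ell=C(1+\log\Lambda)^C$,*
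$$\|G_m\|_*<\Lambda\ell,\qquad|e_i|\le C,\qquad\int e_i^2\,dw_1\cdots dw_m\le\Lambda^{-D}\ell .$$

*Proof* Averaging over permutations preserves the bounds, and so does integrating out additional points. We may therefore ignore symmetry and assume $m\ge d+1$. Label the points $0,\dots,m-1$. Let $\chi^0$ be smooth and nonincreasing, equal to one on $[0,d+k]$ and to zero on $[2(d+k),\infty)$.

*Step 1: a first approximation.* Put $\kappa_l(u)=\chi^0(\Lambda^{1/r}\|u-u_l\|)$ and $\omega_l=\kappa_l\prod_{i<l}(1-\kappa_i)$. Then $\sum_l\omega_l(u_i)=1$ for every $i$. Define $a_l\in\mathbb R^d$ by $z^\top a_l=\xi_l$ if $\iota=1$, and by $z^\top a_l=2t^\top t_l-\|t_l\|^2$ if $\iota=2$.

By (F2), $G^0=\sum_l\omega_la_l$ has norm at most $C\Lambda$. Its residual at point $i$ is $\sum_{l\ne i}E_{il}$, where
$$E_{il}=\omega_l(u_i)(\xi_i-\xi_l)\quad(\iota=1),\qquad E_{il}=\omega_l(u_i)\|t_i-t_l\|^2\quad(\iota=2).$$
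We correct each $E_{il}$ separately, and describe the correction for $E_{01}$.

*Step 2: the correction.* Let $h_*$ be the largest power of $1/2$ not exceeding $\Lambda^{-D}$. Call $1,1/2,\dots,h_*$ the scales. Define $\chi_{h_*}(\rho)=\chi^0(\rho/h_*)$, and $\chi_h(\rho)=\chi^0(\rho/h)-\chi^0(2\rho/h)$ for the other scales. These functions are nonnegative and sum to one on $[0,d+k]$.

Assign a scale $h_i$ to each point $i\ge2$. For this assignment, relabel those points so that $h_2\le h_3\le\cdots$, and compute $\rho_i$ and $\gamma_j$ in the new order. For scales $\delta_1,\dots,\delta_j$, put
$$N_j=\prod_{\iota\le i\le j}\delta_i^{-i}.$$
For $1\le j\le d-1$, call $(\delta_1,\dots,\delta_j)$ *admissible* if $\delta_1>h_*$ and $N_j<\Lambda h_{j+1}^r$. Call it *minimal* if, in addition, no shorter initial segment is admissible. Since $D\ge1/r\ge1$, admissibility forces $h_{j+1}>h_*$ and $\delta_i>h_*$ for all $i\le j$.

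Summing over all assignments and all minimal sequences, of any length $j$, define
$$L_{01}(u)=\sum_{(h_i)}\ \prod_{i\ge2}\chi_{h_i}(\|u_i-u_0\|)\sum_{\text{minimal}}\ \prod_{i\le j}\chi_{\delta_i}(\rho_i)\ \gamma_j\ \chi^0\Big(\frac{4\|u-u_0\|}{h_{j+1}}\Big).$$
Then $z_i^\top L_{01}(u_i)=0$ for every $i\ne0$. Indeed, in each term $z_i^\top\gamma_j=0$ for $1\le i\le j$. For $i>j$, the last factor vanishes at $u_i$ whenever $\chi_{h_i}(\|u_i-u_0\|)\ne0$.

Also, $\Theta_{01}=z_0^\top L_{01}(u_0)$ lies in $[0,1]$, and
$$1-\Theta_{01}=\sum_{(h_i)}\prod_{i\ge2}\chi_{h_i}(\|u_i-u_0\|)\ {\sum}'\prod_{i\le d-1}\chi_{\delta_i}(\rho_i). \tag{5}$$
The primed sum is over the sequences of length $d-1$ with no admissible initial segment, the full sequence included.

Set $G_m=G^0+\sum_{i\ne l}E_{il}L_{il}$. Its residuals $e_i=\sum_{l\ne i}E_{il}(1-\Theta_{il})$ are bounded. Apply (F1), (F2) and Lemma 3, with $a=0$ if $\iota=1$ and $a=2$ if $\iota=2$. They show that each term of $E_{01}L_{01}$ has norm at most $CN_jh_{j+1}^{-r}\le C\Lambda$. The number of terms is polylogarithmic in $\Lambda$, which gives the bound on $\|G_m\|_*$.

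*Step 3: the remaining error.* Fix one term of (5). Where both this term and $E_{01}$ are nonzero, we have
$$\|u_1-u_0\|\le C\Lambda^{-1/r},\qquad\|u_i-u_0\|\le Ch_i\ \ (i\ge2),\qquad\rho_i\le C\delta_i\ \ (i\le d-1).$$
The last inequality places $t_i$ near an affine subspace of codimension at least $d-i$. So this set has measure at most
$$C\Lambda^{-1/s}\prod_{j=1}^{d-1}h_{j+1}^k\,\delta_j^{d-j}. \tag{6}$$
If $\delta_1=h_*$, then (6) is at most $C\Lambda^{-D}$.

Otherwise put $\bar N_0=1$, $\bar N_d=\Lambda$, and $\bar N_j=\min(N_j,\Lambda)$ for $0<j<d$. Inadmissibility gives $h_{j+1}^r\le\bar N_j/\Lambda$ for $1\le j\le d-1$. The ratios $R_i=\bar N_i/\bar N_{i-1}\ge1$ have product $\Lambda$. They satisfy $R_i=1$ for $i<\iota$, and $R_i\le\delta_i^{-i}$ for $i<d$. Moreover $\prod_{j=0}^{d-1}(\bar N_j/\Lambda)=\prod_{i=1}^dR_i^{-i}$. Hence (6) is at most
$$C\prod_{i=\iota}^dR_i^{-\{i/s+(d-i)/i\}}\le C\Lambda^{-D}.$$
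Summing over the terms of (5) and over the pairs $(i,l)$ completes the proof. □

**Lemma 5** *Fix $M$, and let $G_1,\dots,G_M$ be symmetric with $\|G_m\|_*<\Lambda'$. Consider pairs $(f,A)$, with $f:\mathcal W\to[1/2,3/2]$ continuous and $\|A\|_{\mathcal H}\le1$. There are discrete probability measures $\pi_\tau$ on such pairs, for $|\tau|\le c(M)/\Lambda'$, that have a common $f$-marginal and satisfy*
$$\int\prod_{i=1}^mf(w_i)\,P(A)\,d\pi_\tau=\int\prod_{i=1}^mf(w_i)\,P\{A-\tau G_m(w_1,\dots,w_m)\}\,d\pi_0 . \tag{7}$$
*This holds for all $1\le m\le M$, all $w_1,\dots,w_m$, and every polynomial $P$ of degree at most $M$ in finitely many values of $A$.*

*Proof* By scaling, take $\Lambda'=1$. A linear functional on the polynomials of degree at most $M$ in finitely many variables is a finite combination of evaluations at points of any prescribed nonempty open set. We use this twice.

First, let $f_1,\dots,f_m$ be continuous and bounded by $3/2$. Apply $\partial_1\cdots\partial_m/m!$ at the origin to $\prod_{i\le m'}\{y_0+\sum_{l=1}^my_lf_l(w_i)\}$, with evaluation points in $\{|y_0-1|+2\sum_{l\ge1}|y_l|<1/2\}$. We obtain a signed measure on allowed functions $f$, of variation at most $C$. It integrates $\prod_{i\le m'}f(w_i)$ to the symmetrization of $\prod_if_i(w_i)$ if $m'=m$, and to zero for every other $m'\le M$.

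Second, let $A,A_1,\dots,A_l$ lie in the unit ball of $\mathcal H$. Apply $\partial_1\cdots\partial_l$ at $(1,0,\dots,0)$ to $P(y_0A+\sum_iy_iA_i)$, with evaluation points in $\{\sum_{i\ge0}|y_i|<1\}$. We obtain a signed measure on the unit ball, of variation at most $C$ and total mass zero, that integrates $P$ to the derivative $P^{(l)}(A)[A_1,\dots,A_l]$.

Now expand $G_m$ in a representation of cost less than one, take products of these two measures term by term, and sum over $m$. Symmetrization has no effect because $G_m$ is symmetric. For $l=1,\dots,M$ this gives discrete signed kernels $\mathcal K_l$ with zero $f$-marginal and
$$\int\prod_{i\le m}f'(w_i)P(A')\,\mathcal K_l\{(f,A),d(f',A')\}=\prod_{i\le m}f(w_i)\,\frac{P^{(l)}(A)[G_m,\dots,G_m]}{l!}.$$
The positive kernel $\mathcal K=\sum_l|\mathcal K_l|$ has mass at most some $C_1=C_1(M)\ge1$.

Let $\pi^{\rm init}$ be the point mass at $(1,0)$, and let $\pi_0$ be proportional to $\sum_{i\ge0}(2C_1)^{-i}\pi^{\rm init}\mathcal K^i$. Then $\pi_0\mathcal K\le2C_1\pi_0$. Therefore
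$$\pi_\tau=\pi_0+\sum_{l=1}^M(-\tau)^l\pi_0\mathcal K_l$$
is nonnegative for $|\tau|\le1/(2C_1)$, and it has the $f$-marginal of $\pi_0$. Taylor's formula gives (7). □

**Proof of Theorem 1** Since $\Pr(\tilde n>n)\to0$, we may suppose that $\tilde n$ observations are used. The cells are then independent.

Let $S$ be a subcell of a cell $B$. By (C1), the probability that $B$ is usable with subcell $S$ is of order $(h/H)^{k(j+1)}\asymp n_*\Pr(u\in S)$. Write $\mathrm E_S$ for expectation given this event. Under $\mathrm E_S$, observations $0,\dots,j$ are independent draws given $u\in S$. They are independent of the pilot observations, whose law has a bounded density with respect to that of $d$ independent draws given $u\in B$.

Fix a unit vector $v\in\mathcal V$, and put $X=v^\top x$ and $M_S=\mathrm E(X^4\mid u\in S)^{1/4}$. Define $M_B$ likewise. Then $\sum_S\Pr(u\in S)(M_S^4+M_B^4)\le 2C_0$. In Steps 1 and 2, constants do not depend on $\delta_0$.

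*Step 1: bias.* Let $f_S$ be the density of $t$ given $u\in S$. For $l=1,2$, expand $\varpi(\Delta X)^l$ into monomials and condition on $t_0,\dots,t_j$. For every bounded $F$ this gives
$$\mathrm E_S\int\phi\,\varpi\,F(\Delta t)(\Delta X)^l\,d\lambda=\int F(y)\Psi_l(y)\,dy .$$
Here $\Psi_l$ is a finite sum of functions as in Lemma 1. Each $f_i$ is a monomial in $t$ times $f_S(t)\mathrm E(X^{l_i}\mid t,u\in S)$, with $\sum_il_i=l$. At most two of the $l_i$ are nonzero, so $\|\Psi_l\|_{C^{j-1}}\le CM_S^l$. Taylor expansion of $\Psi_1$ and the vanishing moments of $K$ yield
$$\Big\|\mathrm E_S\int W\,\Delta X\,\Delta z\,d\lambda\Big\|=\Big\|\int K_\delta(y)\,y\,\Psi_1(y)\,dy\Big\|\le C\delta^jM_S . \tag{8}$$

Let $u_S$ be the centre of $S$, and put $b_i=z_i^\top\{\alpha(u_i)-\alpha(u_S)\}$. Since $\tilde\Delta z=0$,
$$\tilde\Delta(Y-x^\top\beta)=\Delta b-(\Delta z)^\top Z^{-1}b^{\rm pilot}+\tilde\Delta\varepsilon .$$
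We have $|\Delta b|\le Ch^r$ and $\|Z^{-1}b^{\rm pilot}\|\le CH^r$. Moreover $\mathrm E_S\int|W||X_i|\,d\lambda\le CM_S$, as is seen by integrating first over some $t_{i'}$ with $i'\ne i$. The noise term has conditional mean zero. By (8), the independence of the pilot observations and (3),
$$\|\mathrm E(\hat y-\hat\Sigma\beta)\|_\circ\le C(h^r+H^r\delta^j)\le Cn^{-s}/\Lambda\le C\zeta_n . \tag{9}$$

*Step 2: restricted eigenvalue.* Suppose $j\ge2$. Then $\mathrm E_S\int W(\Delta X)^2d\lambda\ge\Psi_2(0)-C\delta M_S^2$. Put $\bar X(t)=\mathrm E(X\mid t,u\in S)$. Splitting the square into conditional mean and variance, and using Lemma 2, we get
$$\Psi_2(0)\ge c\Big\{Q(\bar X)+\int_T\mathrm{Var}(X\mid t,u\in S)\,dt\Big\}\ge c\min_\gamma\mathrm E\{(X-z^\top\gamma)^2\mid u\in S\}.$$
The average of these minima with weights $\Pr(u\in S)$ is at least $v^\top\Xi_2v\ge1/C_0$.

If $j=1$, then $\iota=1$ and $W\ge0$. In this case $\mathrm E_S\{W(\Delta X)^2\}\ge c\,\mathrm E\{\mathrm{Var}(X\mid z,u)\mid u\in S\}$, whose average is $c\,v^\top\Xi_1v$.

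In both cases, (8) bounds the contribution of the pilot adjustment by $C\delta^jM_SM_B$. Hence $v^\top(\mathrm E\hat\Sigma)v\ge c-C\delta_0$. We choose $\delta_0$ and $c_*$ so that this is at least $4c_*$.

*Step 3: stochastic error.* Let $\kappa=\int|W|\,d\lambda$. We claim that $\mathrm E_S\kappa^2\le C\delta^{j-d}$. If $j=d=2$, then $\kappa\le C\varpi/|t_1-t_2|\le C$.

If $j<d$, write $\kappa^2$ as an integral over $(\lambda,\lambda')$. The integrand vanishes unless $\|\sum_i(\lambda_i-\lambda_i')t_i\|\le2\delta$. Integrating over $t_0$, and then over the other points, gives
$$\mathrm E_S\kappa^2\le C\iint\max(\delta,\|\lambda-\lambda'\|)^{1-d}\,d\lambda\,d\lambda'\le C\delta^{j-d},$$
because the simplex has dimension $j-1<d-1$.

Each entry of a usable cell's contribution to $n_*\hat\Sigma$ or $n_*(\hat y-\hat\Sigma\beta)$ is bounded by $C\kappa(1+\sum_i|\varepsilon_i|)$, the sum being over that cell. For independent random vectors $A_B\in\mathbb R^L$, Nemirovski's inequality (Bühlmann and van de Geer 2011, Chap. 14) gives
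$$\mathrm E\Big\|\sum_B(A_B-\mathrm EA_B)\Big\|_\infty\le C\Big\{\log(2L)\sum_B\mathrm E\|A_B\|_\infty^2\Big\}^{1/2}.$$
Now $n_*\delta^{d-j}\asymp n\Lambda^{-D}$. By (3), the largest entry of $\hat\Sigma$ or $\hat y-\hat\Sigma\beta$, after centring, has expected modulus at most $C\zeta_n/\sqrt q$.

Together with (9), this shows that $T_n=\|\hat y-\hat\Sigma\beta\|_\circ$ has $\mathrm ET_n\le C\zeta_n$. Together with Step 2 and (C5), it shows that, with probability tending to one, $v^\top\hat\Sigma v\ge3c_*\|v\|^2$ for all $v\in\mathcal V$.

*Step 4: conclusion.* On this event, let $v=\hat\beta-\beta$. By (4) and the sparsity of $\beta$,
$$\|\hat\Sigma v\|_\circ\le2T_n+c_*\big(2\|v\|-q^{-1/2}\|v\|_1\big).$$
If $v\notin\mathcal V$, the right side is at most $2T_n-c_*\|v\|$. If $v\in\mathcal V$, the left side is at least $3c_*\|v\|$. Either way, $\|v\|\le2T_n/c_*$. □

**Proof of Theorem 2** Fix $\epsilon>0$. In this proof, let $H=1/\lceil n^{(1+\epsilon)/k}\rceil$, and divide $U$ into $J=H^{-k}$ cells of side $H$. Put
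$$\mu=4n/J\asymp n^{-\epsilon},\qquad a=cH^r,\qquad b_n=n^{-2\epsilon}\zeta_n .$$
Fix a nonzero Lipschitz function $\psi:U\to[0,1]$ that vanishes on the boundary.

*Step 1: signs for the covariates.* For large $n$ there are $\eta_B\in\{-1,1\}^p$, one for each cell, such that
$$\frac1J\sum_B(\eta_B^\top v)^2\ge\frac12\|v\|^2,\qquad\frac1J\sum_B(\eta_B^\top v)^4\le C\|v\|^4\qquad(v\in\mathcal V), \tag{10}$$
with $C$ absolute. To see this, draw independent uniform signs, and note that (C5) implies $q^2\log(2p)=o(J)$. By Hoeffding's inequality, the largest entry of $J^{-1}\sum_B\eta_B\eta_B^\top-I$ is $o_P(1/q)$. This gives the first bound.

For a $q$-sparse unit vector $v$, the variable $X=\eta_B^\top v$ is sub-Gaussian with $X^2\le q$. Hence
$$\mathrm Ee^{X^4/(4q)}\le1+\mathrm E(X^4e^{X^2/4})/(4q)\le e^{C/q}.$$
With a suitable constant, the second bound thus fails at $v$ with probability at most $e^{-J/q}$. A union bound over $1/2$-nets, with at most $(5p)^q$ points in all, extends it to every $q$-sparse vector. Finally, every unit vector in $\mathcal V$ is a sum of $q$-sparse vectors whose norms total at most four.

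*Step 2: the hypotheses.* Take $q$ disjoint groups of $p'=\lfloor p/q\rfloor$ coordinates. Consider the $(2p')^q$ vectors $\beta$ with one entry $\pm b_n/\sqrt q$ in each group and zeros elsewhere. By Hoeffding's inequality, at least three quarters of them satisfy
$$\max_B|\eta_B^\top\beta|\le b_n\sqrt{2\log(8J)} . \tag{11}$$
By the Markov and Chernoff bounds, the fraction agreeing with a given vector in more than $3q/4$ groups is at most $\min\{2/3,(2p')^{-cq}\}$. A maximal packing therefore yields $L\ge2$ vectors satisfying (11), at mutual distances at least $b_n/\sqrt2$, with
$$\log L\ge cq\log(2p')\ge cq\log(2p)/\log n . \tag{12}$$

*Step 3: the priors.* Suppose first that $\Lambda>1$. Choose $M$ so large that $n(a^{M+1}+\mu^M)\to0$, and apply Lemmas 4 and 5. Write $b_B=\eta_B^\top\beta$. Since $\Lambda\zeta_n=n^{-s}$, $s\le1$ and $\Lambda\le C\sqrt n$, (11) gives
$$\Lambda\ell\,|b_B|/a\le Cn^{-\epsilon}(\log n)^C\to0 .$$
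So $\pi_{b_B/a}$ is defined for large $n$. Independently for each cell, draw $(f_B,A_B)$ from $c_\mu e^{\mu\int f\,dw}\,d\pi_{b_B/a}$. The normalizing constant $c_\mu\le1$ does not depend on $b_B$, because the $f$-marginals agree.

For $u\in B$, let $\tilde u\in U$ be its rescaled position in the cell. Let $(\xi,t,u)$ have density proportional to $f_B(\xi,t,\tilde u)$, and set
$$x=\psi(\tilde u)\,g(w)\,\eta_B,\qquad\alpha(u)=a\psi(\tilde u)A_B(\tilde u),\qquad\varepsilon\sim N(0,1).$$

Every such law belongs to $\mathcal P_\iota$. The density lies in $[1/3,3]$, so (C1) follows from (10). Condition (C3) holds if the constant in $a$ is small, since $\psi$ vanishes on cell boundaries. For (C4), note that $v^\top\Xi_\iota v$ is a minimum of mean squares, and so is at least one third of its value under the uniform density. That value is $cJ^{-1}\sum_B(\eta_B^\top v)^2$, because $\xi$ is a uniform sign and $\|t\|^2$ is not affine.

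*Step 4: comparison of the mixtures.* Give the statistician a Poisson sample of $(\xi,t,u,Y)$ whose design points have intensity $\mu f_B\,dw$ in each rescaled cell. This determines $x$. The sample size has mean at least $2n$, so it exceeds $n$ with probability tending to one uniformly. Given the size, the observations are independent draws from the law of Step 3. It therefore suffices to treat this experiment.

Under the mixture $\mathbb P_\beta$, the cells are independent. The weight $e^{\mu\int f\,dw}$ cancels the exponential factor of the Poisson likelihood. With $b=b_B$ and $\varphi$ the standard normal density, the density of $m$ points in a rescaled cell is
$$c_\mu\frac{\mu^m}{m!}\int\prod_{i=1}^mf(w_i)\,\varphi\big[Y_i-\psi(u_i)\{bg(w_i)+az_i^\top A(u_i)\}\big]\,d\pi_{b/a}. \tag{13}$$
Define a product law $\tilde{\mathbb P}_\beta$ by modifying (13). For $m\le M$, replace $\pi_{b/a}$ by $\pi_0$ and $g(w_i)$ by $e_i$. For $m>M$, replace $b$ by zero. All these laws have the same marginal for the counts and design points.

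As a function of $\theta\in\mathbb R^m$, the density $\prod_i\varphi(Y_i-\theta_i)$ differs from its Taylor polynomial of degree $M$ by at most $C\|\theta\|^{M+1}$ in $L^1(dY)$. For $m\le M$ we have $\|\theta\|\le Ca$ under both laws. By (7) with $\tau=b/a$, the two polynomial parts have equal integrals. A cell is nonempty with probability $O(\mu)$, and has more than $M$ points with probability $O(\mu^{M+1})$. Hence
$$\mathrm{TV}(\mathbb P_\beta,\tilde{\mathbb P}_\beta)\le CJ(\mu a^{M+1}+\mu^{M+1})\to0 . \tag{14}$$

Given $m\le M$ design points in a cell, $\tilde{\mathbb P}_\beta$ and $\mathbb P_0$ are Gaussian mixtures with the same weights. Their means differ by $b\psi(u_i)e_i$. By joint convexity, the conditional $\chi^2$ divergence is at most $\exp(b^2\sum_ie_i^2)-1\le Cb^2\sum_ie_i^2$. Lemma 4 then bounds the divergence for the cell by $C\mu b^2\Lambda^{-D}\ell$. By (3), (11) and (12),
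$$1+\chi^2(\tilde{\mathbb P}_\beta,\mathbb P_0)\le\exp\{Cn^{-4\epsilon}(\log n)^Cq\log(2p)\}=L^{o(1)} . \tag{15}$$

If $\Lambda=1$, take $f_B=1$, $A_B=0$ and $\tilde{\mathbb P}_\beta=\mathbb P_\beta$. Then $1+\chi^2\le\exp(Cn\max_Bb_B^2)$, so (14) and (15) again hold.

*Step 5: conclusion.* Let $E_\beta$ be disjoint events indexed by the $L$ hypotheses. By (14), (15) and the Cauchy–Schwarz inequality,
$$\frac1L\sum_\beta\mathbb P_\beta(E_\beta)\le\frac1L\sum_\beta\{L^{o(1)}\mathbb P_0(E_\beta)\}^{1/2}+o(1)\le L^{-1/2+o(1)}+o(1)\le2^{-1/2}+o(1).$$
Note that $2^{-1/2}<3/4$. Apply this to the events $\{\|\tilde\beta-\beta\|<b_n/3\}$, and to the events $\{\operatorname{sign}\tilde\beta=\operatorname{sign}\beta\}$. Since $\epsilon$ is arbitrary, both claims follow. □
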